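\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prn}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{dfn}{Definition}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rhr}{\rho_{\mathrm{HR}}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}.}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{How Many Splits? Sharp Limits of Multiple Data Splitting in
High-dimensional Imbalanced Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
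\maketitle

\begin{abstract}
Many classifiers for imbalanced data are averages: a simple rule is fitted to a random part of the training data, this is repeated $\calL$ times, and the results are added. Multiple data splitting and repeated under-sampling both have this form. The repetitions are meant to recover the information that one subsample discards. In this paper, we determine how much they recover. We consider $p$ independent normal features, of which $s\ll\sqrt p$ are weakly informative. We find the exact boundary between the region where some such average drives both misclassification rates to zero and the region where none is better than a guess. The lower bound covers every measurable feature-wise screening function. With half-samples, $p^{o(1)}$ splits need twice as many minority observations as an optimal classifier, just as a single split does. The smallest number of splits that removes this loss is $\min(p/s^2,\sqrt p)^{\log 2+o(1)}$, and it is achieved by screening with a Hermite polynomial. We also obtain the exact boundary of the multiple-split hard-thresholding rule. That rule needs $(p/s^2)^{3/4+o(1)}$ splits when $s\ge p^{1/4}$, and for sparser signals no polynomial number of splits makes it optimal.
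\end{abstract}

\section{Introduction}

When one of two classes is rare and the features are many, the size of the minority class determines which signals can be learned. Risk bounds that express this are given by Aghbalou et al.\ (2023) and Xia and Klusowski (2026). Yet several popular methods for such data deliberately work with a part of the sample. Under-sampling discards most of the majority class in order to balance the classes. Data splitting selects features on one half of each class and estimates their coefficients on the other half. In both cases the usual remedy for the lost information is to draw many subsamples and to average. See Liu et al.\ (2009) and Wallace et al.\ (2011) for under-sampling, and Meinshausen et al.\ (2009) for the aggregation of multiple splits.

Our starting point is the work of Mojiri, Khalili and Hamadani (2021). They showed that linear discriminant analysis ignores the minority class in high dimensions. They then proposed Msplit-{\sc hr}, an average of bias-corrected hard-thresholding rules over $\calL$ random splits. In their experiments the errors improve with $\calL$. Their theory, however, keeps $\calL$ fixed, assumes signals strong enough for one split to find every active feature, and gives the same conclusion for every $\calL$. It leaves open whether averaging repays the cost of splitting, and how many splits this takes.

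The question becomes sharp when the useful features are rare and weak. For that model the boundary between possible and impossible classification was found by Jin (2009) and Ingster et al.\ (2009). Thresholding the full-sample statistics attains it (Donoho and Jin, 2009). There are extensions to correlated features (Fan et al., 2013) and to several classes (Moryoussef and Kipnis, 2026). These results do not concern averages over subsamples. For such averages, B\"uhlmann and Yu (2002) showed that resampling smooths a hard threshold. Blom (1976) and Lopes (2019) studied the extra variance due to a finite number of subsamples. Takahashi (2024) analyzed repeated under-sampling by the replica method, with $p$ proportional to the sample size. To our knowledge, the number of subsamples needed for optimal classification has not been determined, either for a given method or for a class of methods.

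In this paper, we determine the whole trade-off between that number and the size of the minority class. Our main result, Theorem~\ref{main}, gives the exact boundary for the best feature-wise average of $\calL=p^{\lambda}$ subsample rules. It holds for every $\lambda\ge0$, every subsample fraction, and every degree of imbalance. Its impossibility part concerns the actual misclassification rates, and puts no boundedness, moment or smoothness condition on the screening function. In particular, suppose that a subsample carries a fraction $f$ of the information in the data, and that $s\ll\sqrt p$ features are active. Then averaging reaches the full-sample boundary with
\begin{equation}\label{Lstar}
\calL=\min\big(p/s^2,\sqrt p\big)^{\log(1/f)}
\end{equation}
subsamples, and with no smaller power of $p$. We also find the exact boundary of Msplit-{\sc hr}, and we apply the main result to repeated under-sampling.

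The paper is organized as follows. Section~\ref{sec:setup} describes the model and the class of rules. Section~\ref{sec:main} gives the optimal trade-off and a rule that attains it. Section~\ref{sec:existing} treats the two existing methods, and Section~\ref{sec:concl} concludes. Technical lemmas and all proofs are in Appendices A--C.

\medskip\noindent{\bf Notation:}
Vectors are in bold and $\Vert\cdot\Vert$ is the Euclidean norm. Logarithms are natural, and $x_+=\max(x,0)$. The standard normal density, distribution function and upper tail are $\phi$, $\Phi$ and $\bar\Phi$. The Hermite polynomials $h_0,h_1,\dots$ are orthonormal with respect to $\phi$, with positive leading coefficients. Limits are taken as $p\to\infty$, and $c,C$ are positive constants that may change from line to line.

\section{Split-average rules}\label{sec:setup}

In this section, we define the classifiers under study and recall the limit that applies when the data are not split.

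\subsection{Overview}

Let $\mathbf X\mid Y=k\sim N_p(\bmu_k,\mathbf I)$ for $k=1,2$. Thus the features are independent and have known variances. There are $n_1$ training observations from the majority Class 1 and $n_2\le n_1$ from the minority Class 2. Put $\bmu_d=\bmu_2-\bmu_1$, $\bmu_a=(\bmu_1+\bmu_2)/2$ and $m=n_1n_2/(n_1+n_2)$. The active set $\calS=\{j:\mu_{dj}\ne0\}$ has size $s$, and
\begin{equation}\label{model}
s=p^{1-\beta+o(1)},\qquad
\sqrt m\,|\mu_{dj}|=\nu\ \ (j\in\calS),\qquad
\nu^2/(2\log p)\to r,
\end{equation}
where $1/2<\beta<1$ and $r>0$. The positions and signs of the signals are arbitrary. When $n_2=o(n_1)$ we have $m/n_2\to1$. So, for given mean differences, $r$ is proportional to the size of the minority class.

A {\it split} chooses $n_k'$ observations uniformly without replacement from each Class $k$. We use $\calL$ independent splits, the same for all features. Let $m'=n_1'n_2'/(n_1'+n_2')$, and suppose that the information fraction $f_n=m'/m$ tends to $f\in(0,1)$. Let $\hat\mu_{dj}$ be the difference of the class means of feature $j$ in the full sample, and let $\hat\mu^{(1)}_{dj,\ell}$ be the same difference in the $\ell$-th subsample. The standardized statistics are
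\[
Z_j=\sqrt m\,\hat\mu_{dj},\qquad V_{j\ell}=\sqrt{m'}\,\hat\mu^{(1)}_{dj,\ell}.
\]
Conditions (C1)--(C3) of Appendix~\ref{app:lemmas} are assumed throughout. They allow, for example, $\log p=n_2^{\gamma}$ with $0<\gamma<1$, and any $n_1\ge n_2$.

\begin{dfn}\label{def:rule}
A split-average rule assigns $\xx^*$ to Class 2 if and only if $\GG^\top\xx^*\ge\hat c$, where $\hat c$ is any data-dependent cut-off and
\[
G_j=\sum_{\ell=1}^{\calL}w(V_{j\ell},Z_j),\qquad j=1,\dots,p .
\]
The base function $w(v,z)$ is any Borel function that, for each $v$, is a polynomial in $z$ of degree at most $d=o(\log p)$. It may depend on $p$, $s$, $\nu$, $\calL$ and the sample sizes.
\end{dfn}

The subsample statistic may thus be used in any way, while the rest of the data enters through a polynomial of low degree. Under-sampling has $d=0$ and Msplit-{\sc hr} has $d=1$. Some restriction on $z$ is needed, since otherwise a rule could ignore the splits.

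\begin{dfn}
Let $\Pi_1,\Pi_2$ be the misclassification rates (MCRs) of a classifier in the two classes, given the training data and the splits. The classifier is
\begin{enumerate}
\item[(i)] successful if $\max(\Pi_1,\Pi_2)\overset{p}{\to}0$,
\item[(ii)] useless if $\Pi_1+\Pi_2\overset{p}{\to}1$.
\end{enumerate}
\end{dfn}

Part (ii) includes both random guessing and ignoring one class. For a linear rule, put
\[
R=\frac{\sum_{j\in\calS}\sgn(\mu_{dj})G_j}{\Vert\GG\Vert},\qquad
\hat\Delta=\frac{\nu R}{\sqrt m},\qquad
\hat e=\frac{\hat c-\GG^\top\bmu_a}{\Vert\GG\Vert}.
\]
Then $\Pi_1=\Phi(-\hat\Delta/2-\hat e)$ and $\Pi_2=\Phi(-\hat\Delta/2+\hat e)$. If $\GG=\mathbf 0$, then $\Pi_1+\Pi_2=1$ and we set $R=0$. Hence a rule with $\hat\Delta\overset{p}{\to}0$ is useless whatever its cut-off.

Conversely, set aside one observation $\xx_k^0$ from each class, which changes $m$ by a factor $1+o(1)$. The {\it hold-out cut-off} $\hat c=\GG^\top(\xx_1^0+\xx_2^0)/2$ has $\hat e\sim N(0,1/2)$. With it, a rule is successful as soon as $\hat\Delta\overset{p}{\to}\infty$.

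\subsection{The limit without splitting}

The rare and weak classification boundary of Jin (2009) and Ingster et al.\ (2009) is
\[
\rho^*(\beta)=
\begin{cases}
\beta-1/2, & 1/2<\beta\le3/4,\\
(1-\sqrt{1-\beta})^2, & 3/4<\beta<1 .
\end{cases}
\]
Thresholding the $Z_j$ is successful when $r>\rho^*(\beta)$. The following is the version of their converse that we need. A short proof is included for completeness.

\begin{prn}\label{info}
If $r<\rho^*(\beta)$, then every split-average rule is useless, for any $\calL$.
\end{prn}

\section{The optimal trade-off between splits and sample size}\label{sec:main}

\subsection{The boundary}

Write $a=\sqrt r$, $b=\sqrt{1-\beta}$ and $\bar\lambda=\frac12\log(1/f)$. For $0\le\lambda\le\bar\lambda$, put $\kappa=\lambda/\log(1/f)$ and define
\begin{align*}
S(v)&=\max\big\{b^2+\lambda-x^2-y^2:\ 0\le x\le b,\ y\ge0,\
\sqrt f(a+x)+\sqrt{1-f}\,y\ge v\big\},\\
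F(t,x)&=2(b^2-x^2)+\frac{2(a+x)^2}{1+t}+\kappa\log t,
\qquad D(t)=\max_{0\le x\le b}F(t,x).
\end{align*}
Consider the two conditions
\begin{itemize}
\item[(A)] $S(v)>0$ and $2S(v)>1+\lambda-v^2$, for some $v\ge0$;
\item[(B)] $D(t)>1$, for all $1\le t\le1/f$.
\end{itemize}
Each is preserved when $r$ or $\lambda$ increases. Let
\[
\rho_f(\beta,\lambda)=\inf\{r:\ \text{(A) and (B) hold}\},
\]
and let $\rho_f(\beta,\lambda)=\rho_f(\beta,\bar\lambda)$ for $\lambda>\bar\lambda$. Our main result is the following.

\begin{thm}\label{main}
Let $1/2<\beta<1$, $0<f<1$ and $\lambda\ge0$.
\begin{itemize}
\item[(a)] If $r<\rho_f(\beta,\lambda)$, then every split-average rule with $\calL\le p^{\lambda+o(1)}$ is useless.
\item[(b)] If $r>\rho_f(\beta,\lambda)$, then some split-average rule with $\calL\le\lceil p^\lambda\rceil$ is successful.
\end{itemize}
\end{thm}

\begin{cor}\label{explicit}
The boundary has the following properties.
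\begin{itemize}
\item[(a)] $\rho_f(\beta,0)=\rho^*(\beta)/f$.
\item[(b)] $\rho_f(\beta,\lambda)=\rho^*(\beta)$ if and only if
$\lambda\ge\lambda^*:=\min(2\beta-1,\frac12)\log(1/f)$.
\item[(c)] If $\beta\le3/4$ and $\lambda\le\bar\lambda$, then
\[
\rho_f(\beta,\lambda)=\max_{1\le t\le1/f}\ \frac t2\,\big(2\beta-1-\kappa\log t\big).
\]
\end{itemize}
\end{cor}

By part (a), neither a fixed number of splits nor any power of $n_2$ improves the boundary of a single split. Part (b) is the formula \eqref{Lstar}. For small $\lambda$, part (c) gives $(2\beta-1-\lambda)/(2f)$, so that success is possible above $f\nu^2=\log\{p/(s^2\calL)\}$. In this range, doubling the number of splits is worth as much as halving the number of noise features.

The two conditions can be read as follows. Condition (A) is a count. At the threshold $v\sqrt{2\log p}$, about $p^{S(v)}$ pairs $(j,\ell)$ with an active $j$ are selected, against $p^{1+\lambda-v^2}$ with an inactive $j$. The first number must exceed both one and the square root of the second.

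Condition (B) is a limit on polynomial degree. For an inactive feature, only a fraction $f^k$ of the variance of $h_k(V_{j\ell})$ is explained by $Z_j$. An average over $\calL$ splits therefore recovers $h_k(Z_j)$ only when $\calL f^k\ge1$, that is, up to degree $\kappa\log p$. This recalls the low-degree likelihood ratio of Kunisky et al.\ (2019). A variance calculation does not prove Theorem~\ref{main}(a), however, because the variance of $G_j$ may come from events that occur for none of the $p$ features. The main step of the proof, Lemma~\ref{lem:norm}, rules this out after a suitable truncation, using the sharp constant in Nelson's hypercontractive inequality.

\subsection{A rule that attains the boundary}

For $1\le t\le1/f$, the maximum defining $D(t)$ is attained at $x=\min(b,a/t)$. Put
\[
\zeta_t=a+\min(b,a/t),\qquad \kappa_t=\frac{2t\,\zeta_t^2}{(1+t)^2},\qquad
z_*=\nu+\sqrt{2\log s}.
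\]

\medskip\noindent{\bf Algorithm 1.} Given $\lambda\le\bar\lambda$, draw $\calL=\lceil p^\lambda\rceil$ splits.
\begin{enumerate}
\item If $S(\sqrt{1+\lambda})>0$, take
$u(v)=\sgn(v)\one\{|v|>\sqrt{2(1+\lambda)\log p}\}$.
\item Otherwise, let $t$ minimize $D$ on $[1,1/f]$, and increase $t$ slightly if it equals $1$. Take $u=h_k$, where $k$ is odd and $k/\log p\to\kappa_t$.
\item Use the hold-out cut-off and the weights
\begin{equation}\label{optrule}
G_j=\big(1-Z_j^2/z_*^2\big)^{\lfloor\delta\log p\rfloor}\sum_{\ell=1}^{\calL}u(V_{j\ell}),
\end{equation}
where $\delta$ tends to zero sufficiently slowly.
\end{enumerate}

The first factor in \eqref{optrule} keeps the few largest $|Z_j|$ from taking all the weight. In Step 2 it can be omitted when $a/t<b$.

\section{Two existing methods}\label{sec:existing}

\subsection{The multiple-split hard-thresholding rule (Msplit-HR)}

Let $n_1,n_2$ be even and $n_k'=n_k/2$, so that $f_n=1/2$. A superscript $(2)$ denotes estimates from the other half of a split. With known variances, the rule of Mojiri et al.\ (2021) assigns $\xx^*$ to Class 2 when
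\[
\delta^{\mathrm{HR}}(\xx^*)=\frac1\calL\sum_{\ell=1}^{\calL}\sum_{j=1}^p
\Big\{\hat\mu^{(2)}_{dj,\ell}\big(x_j^*-\hat\mu^{(2)}_{aj,\ell}\big)
-\frac12\Big(\frac1{n_1'}-\frac1{n_2'}\Big)\Big\}\one\{|V_{j\ell}|>\tau_n\}
\]
is nonnegative. It is the split-average rule with $w(v,z)=(\sqrt2z-v)\one\{|v|>\tau_n\}$. Define
\begin{align*}
\tau_0(x)^2&=\max\big\{2(2\beta-1+4x^2-\lambda),\ \tfrac32(2\beta-1+4x^2)\big\},\\
\bar x^2&=\min\{b^2,(b^2+\lambda)/2\},\qquad
\rhr(\beta,\lambda)=\min_{0\le x\le\bar x}\{\tau_0(x)-2x\}^2 .
\end{align*}

\begin{thm}\label{hr}
Let $\calL=p^{\lambda+o(1)}$, with $0\le\lambda<\infty$.
\begin{itemize}
\item[(a)] If $r>\rhr(\beta,\lambda)$, then Msplit-{\sc hr} is successful for a suitable $\tau_n$.
\item[(b)] If $r<\rhr(\beta,\lambda)$ and $(\log p)^8=O(n_2)$, then Msplit-{\sc hr} is useless for every deterministic sequence $\tau_n\ge0$.
\end{itemize}
\end{thm}

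The guarantees of Mojiri et al.\ (2021) correspond to $r\to\infty$. To compare $\rhr$ with $\rho^*$, note that $\{\frac32(2\beta-1+4x^2)\}^{1/2}-2x$ is strictly convex in $x$, with minimum $\sqrt{\beta-1/2}$ at $x^2=\beta-1/2$. For $\beta\le3/4$, this gives
\begin{equation}\label{hrcrit}
\rhr(\beta,\lambda)=\rho^*(\beta)\quad\Longleftrightarrow\quad
\lambda\ge\tfrac34(2\beta-1).
\end{equation}
Thus Msplit-{\sc hr} does repay the whole cost of splitting. It needs $(p/s^2)^{3/4}$ splits for this, whereas the optimal exponent is $\log2\approx0.693$. For $\beta>3/4$, the same function decreases on $[0,b]$, so for every $\lambda$,
\[
\rhr(\beta,\lambda)\ge\Big(\sqrt{9/2-3\beta}-2\sqrt{1-\beta}\Big)^2>\rho^*(\beta).
\]
Here a threshold high enough to suppress the noise puts almost all the weight on very few active features, and these are too weak to classify on their own. The mechanism is the freezing transition of the random energy model (Derrida, 1981).

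These losses come from averaging, and the same splits can be combined more efficiently. The next result uses a vote, as in the stability selection of Meinshausen and B\"uhlmann (2010).

\begin{prn}\label{vote}
Fix integers $1\le q\le\calL$, and let
\[
G_j=\one\{V_{j\ell}>\tau_n\text{ for at least $q$ splits}\}
-\one\{V_{j\ell}<-\tau_n\text{ for at least $q$ splits}\}.
\]
If $r>\{1+(1-f)/(qf)\}\rho^*(\beta)$, then these weights, with a suitable $\tau_n$ and the hold-out cut-off, give a successful classifier.
\end{prn}

Mojiri et al.\ (2021) take $\calL=30$, and use a vote with $q=15$ only to report the selected features. Asymptotically, classifying by that vote needs at most $16/15$ times the optimal minority sample size. Averaging over the same $30$ splits needs twice the optimal size.

\subsection{Repeated under-sampling}

Suppose that $n_2=o(n_1)$. Each subsample now consists of the whole minority class and $n_2$ majority observations, so that $f_n=(n_1+n_2)/(2n_1)\to1/2$. An {\it under-sampling average} is a split-average rule with these subsamples and $d=0$.

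\begin{cor}\label{under}
Let $\lambda^*=\min(2\beta-1,\frac12)\log2$.
\begin{itemize}
\item[(a)] If $\calL=p^{o(1)}$ and $r<2\rho^*(\beta)$, then every under-sampling average is useless.
\item[(b)] If $\lambda<\lambda^*$, then for all $r$ close enough to $\rho^*(\beta)$, every under-sampling average with $\calL\le p^{\lambda+o(1)}$ is useless.
\item[(c)] If $\beta<3/4$, then for all $r>\rho^*(\beta)$ close enough to $\rho^*(\beta)$, some under-sampling average with $\calL=\lceil p^{\lambda^*}\rceil$ is successful.
\end{itemize}
\end{cor}

It is natural to draw enough subsamples for each majority observation to be used. When $n_1$ is a power of $n_2$, this takes only $p^{o(1)}$ subsamples. By part (a), the boundary is then no better than that of a single subsample.

\section{Conclusion}\label{sec:concl}

We have determined what averaging over subsamples can achieve in rare and weak classification. First, we found the exact trade-off between the number of subsamples and the minority sample size, over all split-average rules. Second, we showed that a Hermite screening function removes the cost of subsampling with the number of splits in \eqref{Lstar}, and that this number cannot be reduced. Third, we found the exact boundary of Msplit-{\sc hr} and the corresponding limits for repeated under-sampling.

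The results are asymptotic, and they assume independent normal features with known variances. The rules that attain the boundaries are tuned with knowledge of $s$ and $\nu$; data-driven tuning remains open. The lower bound concerns rules that treat each feature separately. We do not know whether it extends to joint selectors such as the lasso. Correlated features, and minority sample sizes that are a power of $p$, are further open cases.

\appendix

\section{Technical Lemmas}\label{app:lemmas}

In this appendix, we list the conditions, collect the published inequalities that we use, and prove four lemmas.

\medskip\noindent\textbf{Technical Conditions:}\begin{itemize}
\item[(C1)] $n_2\le n_1$, $\log p=o(n_2)$ and $\log n_2=o(\log p)$.
\item[(C2)] The class means satisfy \eqref{model}, with $\beta$ and $r$ fixed.
\item[(C3)] The splits are independent of each other and of the data, and $f_n\to f\in(0,1)$.
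\end{itemize}

\begin{lem}\label{lem:known}
\begin{itemize}
\item[(a)] (Szeg\H o, 1975; Indritz, 1961.) We have $|h_k(x)|\le e^{x^2/4}$ and, for $0<\epsilon<1$,
\begin{gather}
\sum_{i\ge0}\epsilon^ih_i(x)^2=(1-\epsilon^2)^{-1/2}e^{\epsilon x^2/(1+\epsilon)},\label{mehler}\\
h_k\big(\sqrt\epsilon\,z+\sqrt{1-\epsilon}\,y\big)=\sum_{i=0}^k
\Big\{\binom ki\epsilon^{k-i}(1-\epsilon)^i\Big\}^{1/2}h_{k-i}(z)h_i(y).\label{add}
\end{gather}
\item[(b)] (Szeg\H o, 1975, Theorem 8.22.9.) If $z=\sqrt k\,(1+t)/\sqrt t$, then $h_k(z)>0$ and
$\log h_k(z)^2=k\log t+z^2/(1+t)+O(\log k)$ as $k\to\infty$, uniformly for $t$ in compact subsets of $(1,\infty)$.
\item[(c)] (Nelson, 1973; Janson, 1997, Chapter 5.) A polynomial $P$ of degree at most $k$ in jointly normal variables satisfies $\Vert P\Vert_{1+t}\le t^{k/2}\Vert P\Vert_2$ for $t\ge1$. If $V_1,V_2$ are jointly normal with standard marginals and correlation $\varrho\ge0$, then $\E\{h(V_1)h(V_2)\}\le\Vert h\Vert_{1+\varrho}^2$.
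\item[(d)] (Rosenthal, 1970; von Bahr and Esseen, 1965.) For independent centered $\xi_i$, the moment $\E|\sum\xi_i|^q$ is at most $C_q\{(\sum\E\xi_i^2)^{q/2}+\sum\E|\xi_i|^q\}$ if $q\ge2$, and at most $2\sum\E|\xi_i|^q$ if $1\le q\le2$.
\end{itemize}
\end{lem}

We drop the index $j$ when dealing with one feature. A quantity is {\it negligible} if it is $O(p^{-C})$ for every $C$. An event holds {\it with high probability} (w.h.p.) if its probability tends to one.

\begin{lem}\label{lem:splits}
Write $V_\ell=\sqrt{f_n}Z+\sqrt{1-f_n}\,W_\ell$. Given the splits, the $W_\ell$ are jointly normal with standard marginals, and they are independent of $Z$. For $\ell\ne\ell'$, their correlation $\theta_{\ell\ell'}$ is independent of the $\ell$-th split, and
\[
\Pr(|\theta_{\ell\ell'}|>\epsilon)\le4\exp(-cn_2\epsilon^2).
\]
\end{lem}

\pf{Proof} We have $\E V_\ell=\sqrt{f_n}\,\E Z$ and $\operatorname{Cov}(V_\ell,Z)=\sqrt{f_n}$, which gives the first claim. Let $O_k$ be the number of Class $k$ observations common to the two subsamples. Then
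\[
(1-f_n)\theta_{\ell\ell'}=\operatorname{Cov}(V_\ell,V_{\ell'})-f_n
=\sum_{k=1}^2\frac{m'}{n_k'}\Big(\frac{O_k}{n_k'}-\frac{n_k'}{n_k}\Big).
\]
The weights $m'/n_k'$ sum to one. Given one split, $O_k$ is hypergeometric, with a law that does not depend on that split. By Hoeffding (1963), each bracket exceeds $\epsilon$ in absolute value with probability at most $2\exp(-2n_k'\epsilon^2)$. Finally, $n_k'\ge m'\ge f_nn_2/2$. \done

From now on $\calL=p^{\lambda+o(1)}$, except in the proof of Proposition~\ref{info}. Call the splits {\it good} if all $|\theta_{\ell\ell'}|\le(\log p/n_2)^{1/3}$. This fails with negligible probability.

A variable equal to $\zeta\sqrt{2\log p}$ is said to be at {\it level} $\zeta$. For good splits, the joint density of $(W_\ell,W_{\ell'})$ is within a factor $p^{o(1)}$ of the product density on bounded sets of levels. Every $o(1)$ in an exponent is uniform on such sets. In the integrals below, levels beyond a large constant can be ignored because of the normal tails.

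The symbols $\E_0$ and $\Vert\cdot\Vert_q$ refer to an inactive feature and include the randomness of the splits. Let $Uw$ be the conditional mean of $w(V_1,Z)$ given the data, and put
\[
Q(w)=\calL\Vert w\Vert_2^2+\calL^2\Vert Uw\Vert_2^2 .
\]
Given the data, the terms of $G$ are independent and identically distributed. Hence $\E_0G^2=Q(w)-\calL\Vert Uw\Vert_2^2$, which lies between $Q(w)/2$ and $Q(w)$. This is the usual variance formula for an incomplete U-statistic (Blom, 1976).

Put $\omega(v)^2=\E_0\{w(V,Z)^2\mid V=v\}$. Given $V$, $w$ is a polynomial of degree at most $d$ in $V'=(Z-\sqrt{f_n}V)/\sqrt{1-f_n}$. For an inactive feature, $V'$ is standard normal and independent of $V$. Lemma~\ref{lem:known}(c) and the Paley--Zygmund inequality give, for fixed $q\ge2$,
\begin{equation}\label{omega}
\E_0(|w|^q\mid V)\le p^{o(1)}\omega^q,\qquad
\Pr\nolimits_0(|w|\ge\omega/2\mid V)\ge p^{-o(1)} .
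\end{equation}
Also, $w^2\le\omega(V)^2\sum_{i\le d}h_i(V')^2$. By \eqref{mehler}, this sum is at most $p^{o(1)}e^{\epsilon V'^2}$ for each $\epsilon>0$. So if $\omega\le1$, we may bound $|w|$ by $p^{o(1)}\omega$ in any moment, for active or inactive features, at a negligible additive cost.

For $j\in\calS$, let $\calE_j=\{|Z_j-\E Z_j|\le\sqrt{2\log s}\}$. W.h.p.\ all these events hold. Put
\[
\Lambda(\xi)=\sum_{j\in\calS}\E(\xi_j\one_{\calE_j}),\qquad
\alpha(\zeta)=b^2-(\zeta-a)^2 .
\]
Under $\Lambda$, the variable $\sgn(\mu_{dj})Z_j$ has density $p^{\alpha(\zeta)+o(1)}$ at levels $\zeta\in(a-b,a+b)$. Likewise $V$ has density at most $p^{S(v)-\lambda+o(1)}$ at levels $\pm v$. The likelihood ratio of an active to an inactive feature is $\phi(Z\mp\nu)/\phi(Z)$. H\"older's inequality therefore gives, for $t\ge1$,
\begin{equation}\label{holder}
\Lambda(|\xi|)^2\le p^{\max_{|\zeta-a|\le b}\{2\alpha(\zeta)+2\zeta^2/(1+t)\}+o(1)}\Vert\xi\Vert_{1+t}^2
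=p^{D(t)-\kappa\log t+o(1)}\Vert\xi\Vert_{1+t}^2 .
\end{equation}
The same bound holds conditionally on the splits.

\begin{lem}\label{lem:moments}
Let $\lambda\le\bar\lambda$. There is $c>0$ such that the following hold for all small $\eta\ge0$ and large $p$.
\begin{itemize}
\item[(a)] If $0\le h\le1$ and $\calL\,\E_0h(V)\le p^{\eta-1}$, then
$\calL^2\E_0\{h(V_1)h(V_2)\mid\text{splits}\}\le p^{-1-c}$ for good splits. In particular, $Q(h)\le2p^{\eta-1}$.
\item[(b)] If $w$ is a base function with $\omega\le1$ and $Q(w)\le2p^{\eta-1}$, then
\[
\Vert\calL Uw\Vert_{1+t}^2\le p^{\kappa\log t+\eta-1+o(1)},\qquad 1\le t<1/f .
\]
\end{itemize}
\end{lem}

\pf{Proof} {\bf(a)} The correlation $\varrho$ of $V_1$ and $V_2$ is $f+o(1)$. By Lemma~\ref{lem:known}(c), the expectation is at most $(\E_0h)^{2/(1+\varrho)}$. At $\eta=0$ the resulting exponent is $2\lambda-2(1+\lambda)/(1+f)$. It is less than $-1$ because $\lambda\le\frac12\log(1/f)<(1-f)/(2f)$.

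{\bf(b)} Expand $w=\sum_kw_k$, where $w_k$ is a linear combination of the orthonormal functions $h_{k-i}(V)h_i(V')$, $i\le\min(d,k)$. By Wick's formula,
\[
\big|\E_0\{h_{k-i}(V_1)h_i(V_1')\,h_{k-i'}(V_2)h_{i'}(V_2')\mid\text{splits}\}\big|
\le\binom ki^{1/2}\binom k{i'}^{1/2}\varrho^{\,k-2d},
\]
since each of the $k!$ pairings joins at least $k-2d$ copies of $V_1$ to copies of $V_2$. Also $\sum_{i\le d}\binom ki\le\epsilon^{-d}(1+\epsilon)^k$ for $0<\epsilon<1$. Fix $f'\in(f,1/t)$. The Cauchy--Schwarz inequality now gives, uniformly in $k$,
\begin{equation}\label{decay}
\Vert Uw_k\Vert_2^2\le\big(p^{o(1)}f'^{\,k}+\text{a negligible term}\big)\Vert w_k\Vert_2^2 .
\end{equation}
The $Uw_k$ lie in distinct Wiener chaoses, so $\Vert Uw_k\Vert_2\le\Vert Uw\Vert_2$. Fix a large $K$. For $k\le K\log p$, we obtain
\[
\Vert\calL Uw_k\Vert_2^2\le p^{o(1)}Q(w)\min(1,\calL f'^{\,k}).
\]
Let $P=\sum_{k\le K\log p}\calL Uw_k$. For $1\le t'\le1/f'$, we have $t'^{\,k}\min(1,\calL f'^{\,k})\le t'^{\,\log\calL/\log(1/f')}$. Summing the bounds of Lemma~\ref{lem:known}(c) over $k$ gives
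\begin{equation}\label{low}
\Vert P\Vert_{1+t'}^2\le p^{\lambda\log t'/\log(1/f')+\eta-1+o(1)} .
\end{equation}
Take $t'\in(t,1/f')$. By \eqref{omega} and \eqref{low}, the remainder $\calL Uw-P$ has $L^{1+t'}$ norm at most $p^{C}$, with $C$ independent of $K$. By \eqref{decay}, its $L^2$ norm is at most $p^{\lambda-K\log(1/f')/2+o(1)}$. By interpolation, its $L^{1+t}$ norm is at most $1/p$ when $K$ is large. Apply \eqref{low} with $t'=t$, and let $f'\downarrow f$. \done

The next lemma bounds the realized norm of the weights from below, for an arbitrary base function. Given $w$ and $\eta>0$, choose $\sigma\ge0$ and a Borel set $B$ such that
\[
\calL\Pr\nolimits_0(V\in B)=p^{\eta-1},\qquad
\omega\ge\sigma\text{ on }B,\qquad\omega\le\sigma\text{ off }B .
\]
Let $w^\circ=w\one\{v\notin B\}$, and let $\omega^\circ$ and $G_j^\circ$ correspond to $w^\circ$. If $\sigma=0$, then $w^\circ=0$. If $\sigma>0$, rescale $w$, which does not change $R$, so that
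\begin{equation}\label{scale}
\max\{\sigma^2,\ pQ(w^\circ)\}=1 .
\end{equation}
Say that feature $j$ is {\it hit} by split $\ell$ if $V_{j\ell}\in B$.

\begin{lem}\label{lem:norm}
Let $\lambda<\bar\lambda$ and let $\eta>0$ be small enough. If $\sigma>0$ and \eqref{scale} holds, then $\Vert\GG\Vert\ge p^{-\eta}/4$ w.h.p.
\end{lem}

\pf{Proof} Put $\Gamma=\calL U\{(w^\circ)^2\}+(\calL Uw^\circ)^2$. We first show that there are $\epsilon\in(0,1)$ and $c>0$, independent of $\eta$, with
\begin{equation}\label{gamma}
p\,\E_0\Gamma^{1+\epsilon}\le p^{-c}.
\end{equation}
The first term of $\Gamma$ has mean at most $1/p$. Its second moment is at most $p^{-1-c}$, by Lemma~\ref{lem:moments}(a) with $h=(\omega^\circ)^2$. By H\"older's inequality, its moment of order $1+\epsilon$ is at most $p^{-1-c\epsilon}$. For the second term, Lemma~\ref{lem:moments}(b) with $t=1+2\epsilon$ gives
\[
p\,\E_0|\calL Uw^\circ|^{2+2\epsilon}\le p^{-\epsilon+2\kappa\epsilon(1+\epsilon)+o(1)} .
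\]
Since $\kappa<1/2$, the exponent is negative for small $\epsilon$. This proves \eqref{gamma}.

Next, if split $\ell$ hits a feature, the $\ell$-th term of $G^\circ$ vanishes. Given the data, the other terms are independent of that split. So the conditional mean of $(G^\circ)^2\one\{\text{hit}\}$ given the data is at most $\pi\Gamma$, where $\pi=\min(1,\calL U\one_B)$. As $p\,\E_0\pi\le p^\eta$, H\"older's inequality and \eqref{gamma} give $p\,\E_0(\pi\Gamma)\le p^{(\eta\epsilon-c)/(1+\epsilon)}$. For small $\eta$, therefore,
\begin{equation}\label{hit}
\sum_{j\notin\calS,\ j\text{ hit}}(G_j^\circ)^2=O_p(p^{-3\eta}).
\end{equation}
By passing to subsequences, it suffices to treat two cases.

{\it Case 1: $\sigma>p^{-\eta}$.} Condition on good splits. Consider the event that an inactive feature is hit by exactly one split, and that $|w|\ge\sigma/2$ at that split. By \eqref{omega}, Lemma~\ref{lem:moments}(a) and Bonferroni's inequality, its probability is at least $p^{\eta-1-o(1)}-p^{-1-c}$. The features are conditionally independent, so w.h.p.\ the event occurs for some $j$. For this $j$, \eqref{hit} gives $|G_j|\ge\sigma/2-|G_j^\circ|\ge\sigma/4$ w.h.p.

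{\it Case 2: $\sigma\le p^{-\eta}$.} Now $pQ(w^\circ)=1$. Apply Rosenthal's inequality given the data. With \eqref{omega} and \eqref{gamma}, it gives
\[
p\,\E_0|G^\circ|^{2+2\epsilon}\le Cp\,\E_0\Gamma^{1+\epsilon}
+p^{1+o(1)}\sigma^{2\epsilon}\calL\Vert w^\circ\Vert_2^2\to0 .
\]
The von Bahr--Esseen inequality, applied given the splits, then yields
\[
\sum_{j\notin\calS}(G_j^\circ)^2=(p-s)\,\E_0\{(G^\circ)^2\mid\text{splits}\}+o_p(1).
\]
Expand $w^\circ=\sum_ic_i(Z)h_i(W)$. The conditional expectation above equals
\[
\calL\Vert w^\circ\Vert_2^2+\sum_{\ell\ne\ell'}J(\theta_{\ell\ell'}),
\qquad J(\theta)=\sum_i\theta^i\Vert c_i\Vert_2^2 .
\]
By Lemma~\ref{lem:splits}, terms with distinct unordered pairs $\{\ell,\ell'\}$ are uncorrelated. Moreover, $|J(\theta)-J(0)|\le|\theta|\,\Vert w^\circ\Vert_2^2$. So the conditional expectation has variance at most $2\calL^2\Vert w^\circ\Vert_2^4\,\E\theta_{12}^2=o(p^{-2})$. Its mean is at least $1/(2p)$. Thus $\sum_{j\notin\calS}(G_j^\circ)^2\ge1/2-o_p(1)$. We have $G_j=G_j^\circ$ unless $j$ is hit, so \eqref{hit} gives $\Vert\GG\Vert^2\ge1/2-o_p(1)$. \done

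\begin{lem}\label{lem:success}
Let $u=u_1+u_2$, where $u_1,u_2$ are odd and $\Vert u\Vert_8\le p^C$. Let $g$ be continuous. Suppose that $\alpha+g$ attains its maximum $M$ on $[a-b,a+b]$ at a unique point $\zeta_*>a-b$. Assume the following.
\begin{itemize}
\item[(i)] For $Z$ at level $\zeta$, $\E\{(\calL Uu)^2\mid Z\}\le p^{2g(\zeta)+o(1)}$. For $\zeta$ in a neighbourhood of $\zeta_*$, also $\E(\calL Uu\mid Z)\ge p^{g(\zeta)-o(1)}$.
\item[(ii)] $pQ(u)+\Lambda(\calL u_1^2)+\Lambda(\calL|u_2|)^2\le p^{N+o(1)}$ for some $N<2M$.
\end{itemize}
Then the weights \eqref{optrule} satisfy $\hat\Delta\overset{p}{\to}\infty$ when $\delta\to0$ slowly enough. If $\zeta_*<a+b$, one may take $\delta=0$.
\end{lem}

\pf{Proof} By symmetry, take all signals positive. First fix a small $\delta>0$, and let $P(Z)$ be the first factor in \eqref{optrule}. On $\calE_j$, we have $0\le P\le1$. Put
\[
\psi(\zeta)=\alpha(\zeta)+g(\zeta)+\delta\log\{1-\zeta^2/(a+b)^2\},
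\qquad M_\delta=\max_{[a-b,a+b]}\psi .
\]
As $\delta\downarrow0$, $M_\delta\to M$ and the maximizers of $\psi$ tend to $\zeta_*$. By (i), the integrand of $\Lambda(G)$ is positive near $\zeta_*$, and its absolute value has a smaller exponent elsewhere. Hence $\Lambda(G)=p^{M_\delta+o(1)}$.

Write $G=G'+G''$, where $G''=P(Z)\sum_\ell\{u_2(V_\ell)-Uu_2\}$. Then $\Lambda(|G''|)\le2p^{N/2+o(1)}$. Conditioning on the data,
\[
\Lambda(G'^2)\le\Lambda\{P^2(\calL Uu)^2\}+\Lambda(\calL u_1^2)
\le p^{\max(2\psi-\alpha)+o(1)}+p^{N+o(1)} .
\]
The maximizers of $\psi$ are interior points, where $\alpha>0$, and $\alpha\ge0$ on the whole interval. So $\max(2\psi-\alpha)<2M_\delta$. This also holds for $\delta=0$ if $\zeta_*<a+b$.

The law of $(V_\ell,Z)$ is the same for every split. Given the splits, the $G_j'\one_{\calE_j}$ are therefore independent, with total mean $\Lambda(G)$. By Chebyshev's and Markov's inequalities, w.h.p.,
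\[
\sum_{j\in\calS}G_j\ge p^{M_\delta-o(1)},\qquad
\sum_{j\in\calS}G_j^2\le p^{2M_\delta-c(\delta)}
\]
for some $c(\delta)>0$.

For an inactive feature, $|P(Z)|\le p^{C_K\delta}$ on $\{|Z|\le K\sqrt{\log p}\}$. Both $P$ and $u$ have polynomially bounded eighth moments, uniformly in $\delta\le1$, so the complement can be ignored for a large fixed $K$. Thus $p\,\E_0G^2\le p^{N+2C_K\delta+o(1)}$.

For each small $\delta$, we conclude that $R\ge p^{c'(\delta)}$ w.h.p., for some $c'(\delta)>0$. By (C1), $R\ge n_2$ w.h.p. By a diagonal argument this remains true when $\delta\to0$ slowly enough, and then $\hat\Delta\overset{p}{\to}\infty$. \done

\section{Proofs of the main results}

In this appendix, we prove Theorems~\ref{main} and~\ref{hr}.

\pf{Proof of Theorem \ref{main}} {\bf(a)} For $\lambda\ge\bar\lambda$, use Proposition~\ref{info} and Corollary~\ref{explicit}(b). Their proofs do not rely on this theorem. Let $\lambda<\bar\lambda$. By passing to subsequences and using the monotonicity of $\rho_f$, we may assume that $\calL=p^{\lambda+o(1)}$.

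We use the notation of Lemma~\ref{lem:norm}. It suffices to show that w.h.p.\ no active feature is hit, and that
\begin{equation}\label{goal}
\sum_{j\in\calS}\sgn(\mu_{dj})G_j^\circ=O_p(p^{-c}),
\end{equation}
with $c>0$ independent of the small number $\eta$. Indeed, $R=0$ w.h.p.\ then follows if $\sigma=0$, and $R=O_p(p^{\eta-c})$ follows from Lemma~\ref{lem:norm} otherwise. In both cases $\hat\Delta\overset{p}{\to}0$.

Choose $r'\in(r,\rho_f(\beta,\lambda))$. One of (A) and (B) fails at $r'$.

{\it Suppose that (A) fails at $r'$.} Decreasing $r'$ to $r$ shifts the continuous function $S$ to the left by $\sqrt f(\sqrt{r'}-a)$. Hence, at $r$, there is $v_1$ such that
\[
S(v_1)<0,\qquad\max_{0\le v\le v_1}\{2S(v)+v^2\}<1+\lambda .
\]
By the first inequality, w.h.p.\ no active feature has some $|V_{j\ell}|$ above level $v_1$. By the second and the Cauchy--Schwarz inequality, for any $h\ge0$,
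\[
\Lambda\big(\calL h(V)\one\{|V|\le v_1\sqrt{2\log p}\}\big)\le p^{-c}(p\calL)^{1/2}\Vert h\Vert_2 .
\]
With $h=\one_B$, the right side is $p^{\eta/2-c}$, so w.h.p.\ no active feature is hit. With $h=\omega^\circ$, it is at most $p^{-c}$, which gives \eqref{goal}.

{\it Suppose that (B) fails at $r'$.} Then, at $r$, we have $D(t)<1$ for some $t\in[1,1/f)$. By Lemma~\ref{lem:moments}(a), part (b) of that lemma applies to $\one_B$ and $(\omega^\circ)^2$, as well as to $w^\circ$. With \eqref{holder}, it gives
\[
\Lambda(\calL\one_B)+\Lambda\{\calL(\omega^\circ)^2\}+\Lambda(|\calL Uw^\circ|)
\le p^{\{D(t)-1+\eta\}/2+o(1)}\le p^{-c}.
\]
The first term shows that w.h.p.\ no active feature is hit. Given the splits, the variables $(G_j^\circ-\calL Uw^\circ)\one_{\calE_j}$, $j\in\calS$, are independent and centered. Their second moments sum to at most $\Lambda\{\calL(w^\circ)^2\}\le p^{-c+o(1)}$. Together with the bound on $\Lambda(|\calL Uw^\circ|)$, this proves \eqref{goal}.

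\medskip
{\bf(b)} We may assume that $\lambda\le\bar\lambda$. Both (A) and (B) hold. We verify the conditions of Lemma~\ref{lem:success} for Algorithm 1. Put $v_0=\sqrt{1+\lambda}$.

{\it Suppose that $S(v_0)>0$.} Take $u_1=u$, $u_2=0$ and
\[
g(\zeta)=\lambda-(v_0-\sqrt f\,|\zeta|)_+^2/(1-f).
\]
The function $\alpha+g$ has a unique maximizer $\zeta_*\ge a$, and $M=S(v_0)$. Condition (i) follows from Lemma~\ref{lem:splits} and the normal tails. By Lemma~\ref{lem:moments}(a), $pQ(u)\le p^{o(1)}$. Also $\Lambda(\calL u^2)\le p^{M+o(1)}$. Thus (ii) holds with $N=M<2M$.

{\it Suppose that $S(v_0)\le0$.} Now $u=h_k$. Let $u_1$ be its restriction to levels in $[-v_0,v_0]$, and let $u_2=u-u_1$. Put
\[
\Xi(\zeta)=\inf_{t'>1}\Big\{\kappa_t\log t'+\frac{2\zeta^2}{1+t'}\Big\},\qquad
2g(\zeta)=2\lambda-\kappa_t\log(1/f)+\Xi(\zeta).
\]
By \eqref{add}, $\E(\calL Uu\mid Z)=\calL f_n^{k/2}h_k(Z)$ and
\[
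\E\{u(V_1)u(V_2)\mid Z,\text{splits}\}\le\{f_n+(1-f_n)|\theta_{12}|\}^k\max_{i\le k}h_i(Z)^2 .
\]
By \eqref{mehler} with $\epsilon=1/t'$, the maximum is at most $p^{\Xi(\zeta)+o(1)}$. This proves the upper bound in (i).

The function $2\alpha+\Xi$ is at most $2\alpha(\zeta)+\kappa_t\log t+2\zeta^2/(1+t)$. This bound is strictly concave, with its maximum on $[a-b,a+b]$ at $\zeta_t$. By the definition of $\kappa_t$, equality holds there. So $\zeta_*=\zeta_t$. Since $t>1$, Lemma~\ref{lem:known}(b) gives the lower bound in (i).

Next, $\Vert Uu\Vert_2^2=\E\{f_n+(1-f_n)\theta_{12}\}^k$. So $pQ(u)\le p^{N+o(1)}$, where
\[
N=1+\lambda+(\kappa-\kappa_t)_+\log(1/f).
\]
Consequently,
\[
2M-N=D(t)-1+(\kappa_t-\kappa)\log t-(\kappa_t-\kappa)_+\log(1/f).
\]
We have $D'(t)=(\kappa-\kappa_t)/t$. At a minimizer of $D$, one of the following therefore holds: $\kappa_t=\kappa$; or $t=1/f$ and $\kappa_t\ge\kappa$; or $t=1$ and $\kappa_t\le\kappa$. In each case $2M-N=D(t)-1$, which is positive by (B). By continuity, $2M-N$ stays positive when $t=1$ is slightly increased.

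It remains to bound the other two terms of (ii). As $|h_k(x)|\le e^{x^2/4}$ and $N\ge1+\lambda$, it suffices that
\begin{equation}\label{two}
S(v)+v^2\le1+\lambda\ \ (v\le v_0),\qquad
2S(v)+v^2\le1+\lambda\ \ (v\ge v_0).
\end{equation}
Both hold at $v_0$. The function $S$ is continuously differentiable, and
\[
S(v)=\begin{cases}
b^2+\lambda-(v-\sqrt fa)_+^2, & v\le\sqrt fa+b/\sqrt f,\\
\lambda-\{v-\sqrt f(a+b)\}^2/(1-f), & \text{otherwise}.
\end{cases}
\]
So $S(v)+v^2$ increases up to $v=(a+b)/\sqrt f$, where it attains its maximum $\lambda+(a+b)^2$. If this point is below $v_0$, then $(a+b)^2<f(1+\lambda)<1$. In either case, the first inequality in \eqref{two} follows.

The function $2S(v)+v^2$ increases on $[0,\sqrt fa]$ and is concave afterwards. By (A), it exceeds $1+\lambda$ at some $v$ with $S(v)>0$, and such a $v$ is below $v_0$. So it decreases on $[v_0,\infty)$, which gives the second inequality. \done

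\pf{Proof of Theorem \ref{hr}} By symmetry, take all signals positive, and condition on good splits. Here $G_j=\sum_\ell V'_{j\ell}\one\{|V_{j\ell}|>\tau_n\}$, with $V=(Z+W)/\sqrt2$ and $V'=(Z-W)/\sqrt2$. Let $H_j$ be the number of splits that select feature $j$. Outside an event of negligible probability, $|G_j|\le p^{o(1)}H_j$. When $\tau_n/\sqrt{\log p}\to\tau<\infty$, put
\begin{gather*}
g(\zeta)=\lambda-(\tau-|\zeta|)_+^2,\qquad x=(\tau-a)_+/2,\qquad M=b^2+\lambda-2x^2,\\
N=\max\{1+\lambda-\tau^2/2,\ 1+2\lambda-2\tau^2/3\}.
\end{gather*}
Then $2M-N$ has the sign of $\tau-\tau_0(x)$. For $Z$ at level $\zeta$,
\begin{equation}\label{H}
\E(H\mid Z)=p^{g(\zeta)+o(1)},\qquad\E\{H(H-1)\mid Z\}\le p^{2g(\zeta)+o(1)} .
\end{equation}
Integration gives $\sum_{j\in\calS}\E H_j=p^{M+o(1)}$ and $p\,\E_0H^2\le p^{N+o(1)}$. With $T=\sqrt2\tau_n$, a direct calculation gives
\begin{equation}\label{mean}
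\sqrt2\,\E(G\mid Z=z)=\calL\big\{z\bar\Phi(T-z)-\phi(T-z)+z\bar\Phi(T+z)+\phi(T+z)\big\}.
\end{equation}

{\bf(a)} Choose $x\in(0,\bar x)$ with $\tau:=a+2x>\tau_0(x)$, and let $\tau_n=\tau\sqrt{\log p}$. Then $M>0$ and $2M>N$. Since $V$ and $V'$ are independent and $\E V'=\nu/\sqrt2$, we have $\sum_{j\in\calS}\E G_j=p^{M+o(1)}$.

On the real line, $\alpha+g$ has its unique maximum $M$ at $a+x$, and $\alpha(a+x)>0$. By \eqref{H},
\[
\sum_{j\in\calS}\E(H_j\one_{\calE_j^c})\le p^{M-c},\qquad
\Lambda(H^2)+p\,\E_0H^2\le p^{2M-c}.
\]
By Chebyshev's and Markov's inequalities, w.h.p.\ $\sum_{j\in\calS}G_j=p^{M+o(1)}$ and $\Vert\GG\Vert\le p^{M-c}$. Thus $\hat\Delta\overset{p}{\to}\infty$.

For the cut-off, write $m\calL\,\delta^{\mathrm{HR}}(\bmu_a)=\sum_j\tilde G_j$, with one term for each feature. At $\xx^*=\bmu_a$, the expression in braces in $\delta^{\mathrm{HR}}$ has mean zero and is independent of $V_{j\ell}$. This is the bias correction of Mojiri et al.\ (2021). So the $\tilde G_j$ are independent and centered. They also satisfy $|\tilde G_j|\le p^{o(1)}H_j$ outside an event of negligible probability. The last display then gives $\sum_j\tilde G_j=O_p(p^{M-c})$. Hence
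\[
\hat e/\hat\Delta=-\sum_j\tilde G_j\Big/\Big(\sqrt2\,\nu\sum_{j\in\calS}G_j\Big)\overset{p}{\to}0,
\]
and both MCRs tend to zero.

\medskip
{\bf(b)} By Proposition~\ref{info} and \eqref{hrcrit}, we may assume that $\lambda<3/8$ or $\beta>3/4$. Along a subsequence, $\tau_n/\sqrt{\log p}\to\tau\in[0,\infty]$. If $\tau=\infty$, then w.h.p.\ nothing is selected, so let $\tau<\infty$. Choose a small $\epsilon>0$ such that $a+2x'<\tau_0(x')$ for all $0\le x'\le\bar x+\epsilon$.

{\it Case 1: $x\le\bar x+\epsilon$.} Then $\tau<\tau_0(x)$, so $2M<N$. If $N\le0$, then $M<0$ and w.h.p.\ no active feature is selected. Let $N>0$. Since $\sum_{j\in\calS}|G_j|\le p^{M+o(1)}$ w.h.p., it suffices to prove that $\Vert\GG\Vert^2\ge p^{N-o(1)}$ w.h.p.

If $\tau^2>6\lambda$, then $\E_0\{H(H-1)\}$ is smaller than $\E_0H$ by a power of $p$. By Bonferroni's inequality, an inactive feature is selected exactly once, with $|V'|\ge1$ at that split, with probability $p^{N-1-o(1)}$. Independence of the features gives the claim.

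If $\tau^2\le6\lambda$, then $\tau<3/2$. This is immediate when $\lambda<3/8$. Otherwise $\bar x=b<1/2$, and $\tau<\tau_0(b+\epsilon)<3/2$ for small $\epsilon$. Take $\zeta<1$ slightly larger than $2\tau/3$, so that $g(\zeta)\ge0$. By \eqref{mean} and the inequality $\phi(y)\le(y_++1)\bar\Phi(y)$, we have $\E(G\mid Z)\ge p^{g(\zeta)-o(1)}$ at level $\zeta+o(1)$. By \eqref{H} and the Paley--Zygmund inequality, an inactive feature has $G\ge p^{g(\zeta)-o(1)}$ with probability at least $p^{-\zeta^2-o(1)}$. So $\Vert\GG\Vert^2\ge p^{1-\zeta^2+2g(\zeta)-o(1)}$ w.h.p. Let $\zeta\downarrow2\tau/3$.

{\it Case 2: $x>\bar x+\epsilon$.} If $\lambda\le b^2$, then $M<0$ and w.h.p.\ no active feature is selected. Otherwise $\bar x=b$, so $\tau-a-2b>0$. Define $z_0$ by $s\bar\Phi(z_0-\nu)=1$, and let $g_0=\calL\bar\Phi(T-z_0)$. Let $j^*$ maximize $Z_j$ over $\calS$. Then $\sqrt{\log p}\,(Z_{j^*}-z_0)$ has a continuous limit law, of Gumbel type.

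Fix $K$, and put $z_K=z_0+K/\sqrt{\log p}$. The function $\phi(z-\nu)\bar\Phi(T-z)$ is log-concave. Its logarithmic derivative at $z_K$ is $\{\tau-a-2b+o(1)\}\sqrt{2\log p}$. Since $s\phi(z_0-\nu)=O(\sqrt{\log p})$,
\[
s\calL\int_{-z_K}^{z_K}\phi(z-\nu)\bar\Phi(T-z)\,dz\le C_Kg_0 .
\]
Pairing $z$ with $-z$ shows that the same integral with $\bar\Phi(T+z)$ is smaller. As $K$ is arbitrary, $\sum_{j\in\calS}H_j=O_p(g_0)$. Therefore
\begin{equation}\label{freeze}
R^2\le\#\{j\in\calS:H_j>0\}=O_p(g_0),\qquad
\sum_{j\in\calS}|G_j|=O_p(g_0\sqrt{\log p}).
\end{equation}

Suppose that $g_0>(\log p)^3$. For $z=z_0+O(1/\sqrt{\log p})$, \eqref{mean} equals
\[
\calL\bar\Phi(T-z)\Big\{z-\frac{\phi(T-z)}{\bar\Phi(T-z)}+O(p^{-c})\Big\},
\]
and the first factor is of the exact order $g_0$. The function $z-\phi(T-z)/\bar\Phi(T-z)$ has derivative at least one. By the continuity of the limit law,
\[
|\E(G_{j^*}\mid Z_{j^*})|^{-1}=O_p(\sqrt{\log p}/g_0).
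\]
By Lemma~\ref{lem:splits} and the assumption on $n_2$, w.h.p.\ all $|\theta_{\ell\ell'}|\le C(\log p)^{-7/2}$. On bounded sets of levels, the joint density of $(W_\ell,W_{\ell'})$ is then within a factor $1+O\{(\log p)^{-5/2}\}$ of the product density. Hence
\[
\operatorname{Var}(G_{j^*}\mid Z_{j^*})
=O_p\big[\{g_0+g_0^2(\log p)^{-5/2}\}\log p\big]=o_p(g_0^2/\log p).
\]
So $|G_{j^*}|^{-1}=O_p(\sqrt{\log p}/g_0)$, and the second bound in \eqref{freeze} gives $R=O_p(\log p)$. If instead $g_0\le(\log p)^3$, the first bound gives $R^2=O_p\{(\log p)^3\}$. In both cases, $\hat\Delta^2=O_p\{(\log p)^4/n_2\}=o_p(1)$. \done

\section{Remaining Proofs}

In this appendix, we prove the two propositions and the two corollaries. We repeatedly use the elementary fact that $D(1)-1$ has the sign of $r-\rho^*(\beta)$.

\pf{Proof of Proposition \ref{info}} Here $D(1)<1$. Condition on the splits and fix a small $\eta>0$. Choose $\sigma\ge0$ with $\Pr_0(|G|>\sigma)\le p^{\eta-1}\le\Pr_0(|G|\ge\sigma)$, and let $q=\E_0\min(G^2,\sigma^2)$. By \eqref{holder} with $t=1$, w.h.p.\ no active feature has $|G_j|>\sigma$, and $\sum_{j\in\calS}|G_j|\le p^{-c}\sqrt{pq}$. If $\sigma=0$, we are done. Otherwise $\sum_{j\notin\calS}\min(G_j^2,\sigma^2)$ has mean $(p-s)q$ and variance at most $\sigma^2pq\le p^{-\eta}(pq)^2$. So $\Vert\GG\Vert^2\ge pq/2$ w.h.p., and $R\overset{p}{\to}0$. \done

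\pf{Proof of Corollary \ref{explicit}} Write $\zeta=a+x$. Condition (A) says that, for some $x\in[0,b]$ and $y\ge0$,
\begin{equation}\label{Axy}
x^2+y^2<b^2+\lambda,\qquad
2(b^2-x^2-y^2)+\lambda+\big(\sqrt f\,\zeta+\sqrt{1-f}\,y\big)^2>1 .
\end{equation}
The left side of the second inequality is largest at $y_x=\sqrt{f(1-f)}\,\zeta/(1+f)$, where it equals $F(1/f,x)$.

{\bf(a)} Let $\lambda=0$. Then $F$ decreases in $t$, so (A) implies (B). Optimizing over the direction of $(x,y)$ turns \eqref{Axy} into $2(b^2-x'^2)+(\sqrt fa+x')^2>1$ for some $0\le x'<b$. This means that $fr>\rho^*(\beta)$.

For the other parts, note that $\partial F/\partial t$ has the sign of $\kappa(1+t)^2/t-2\zeta^2$, which is nondecreasing for $t\ge1$. Suppose that, at $r=r_0$, some $x\in[0,b]$ satisfies
\begin{equation}\label{weak}
F(t,x)\ge1\quad(1\le t\le1/f),\qquad x^2+y_x^2\le b^2+\lambda .
\end{equation}
For $r>r_0$, (B) then holds with the same $x$, and \eqref{Axy} holds after shrinking the pair $(x,y_x)$ slightly. So $\rho_f\le r_0$. The second inequality in \eqref{weak} is automatic if $\partial F/\partial t\ge0$ at some $t\le1/f$. In that case $2\zeta^2\le\kappa(1+f)^2/f$, and so $y_x^2\le\kappa(1-f)/2\le\lambda$.

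{\bf(c)} Let $r_0$ be the stated maximum, attained at $t_0$. Maximizing $F$ over all real $x$ gives $D(t)\le2b^2+2r/t+\kappa\log t$. So (B) fails at $t_0$ when $r\le r_0$.

At $r=r_0$, take $x=a/t_0$. Then $x^2\le\beta-1/2\le b^2$ and $F(t_0,x)=1$. At $t_0$, the sign of $\partial F/\partial t$ is opposite to that of the derivative of $t(2\beta-1-\kappa\log t)$. So $t_0$ minimizes $F(\cdot,x)$ on $[1,1/f]$. If $t_0<1/f$, this gives both parts of \eqref{weak}. If $t_0=1/f$, the second part follows from $x^2+y_x^2=fr_0\le\beta-1/2\le b^2$.

{\bf(b)} For $\beta\le3/4$, the maximum in (c) is attained at $t=1$ exactly when $\kappa\ge2\beta-1$. For $\beta>3/4$, take $r_0=\rho^*(\beta)$ and $x=b$. Then $\zeta=1$, $D(1)=F(1,b)=1$ and $D'(1)=\kappa-1/2$. If $\kappa<1/2$, then $D(t)<1$ for some $t>1$, so $\rho_f>r_0$ by continuity. If $\kappa=1/2$, then $\partial F/\partial t\ge0$ throughout, so \eqref{weak} holds. Since (B) forces $r>\rho^*(\beta)$, we get $\rho_f=r_0$. \done

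\pf{Proof of Proposition \ref{vote}} Let $f_q=qf/\{1+(q-1)f\}$, so that $f_qr>\rho^*(\beta)$. Choose $x\in(0,b)$ such that $v=\sqrt{f_q}\,a+x$ satisfies $2(b^2-x^2)+v^2>1$. Take $\tau_n=v\sqrt{2(f/f_q)\log p}$. For good splits, any $q$ of the $V_\ell$ have pairwise correlations $f+o(1)$. By the multivariate normal tail, an inactive feature has $G_j\ne0$ with probability at most $p^{-v^2+o(1)}$. An active feature has $G_j=\sgn(\mu_{dj})$ with probability $p^{-x^2+o(1)}$, and the opposite sign with a probability smaller by a power of $p$. Hence, w.h.p.,
\[
R^2\ge p^{2(b^2-x^2)-o(1)}\big/\big(p^{1-v^2}+p^{b^2-x^2}\big)\ge p^c ,
\]
and $\hat\Delta\overset{p}{\to}\infty$ by (C1). \done

\pf{Proof of Corollary \ref{under}} Parts (a) and (b) follow from Theorem~\ref{main}(a) and Corollary~\ref{explicit}, with $f=1/2$. For (c), take $r$ so close to $\rho^*(\beta)$ that $a<b$ and $a+b<1$. If $0\le x\le b$ and $x^2+y^2<b^2+\lambda$, then
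\[
\big\{\sqrt f(a+x)+\sqrt{1-f}\,y\big\}^2\le(a+x)^2+y^2<(a+b)^2+\lambda<1+\lambda .
\]
So $S(\sqrt{1+\lambda})\le0$, and Algorithm 1 uses a Hermite polynomial. As $\zeta_t=a+a/t<a+b$, Lemma~\ref{lem:success} allows $\delta=0$, which gives $d=0$. \done

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Aghbalou, A., F. Portier, and A. Sabourin (2023). Sharp error bounds for imbalanced classification: how many examples in the minority class? arXiv:2310.14826.
\item Blom, G. (1976). Some properties of incomplete U-statistics. {\it Biometrika} 63, 573--580.
\item B\"uhlmann, P. and B. Yu (2002). Analyzing bagging. {\it Ann. Statist.} 30, 927--961.
\item Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. {\it Phys. Rev. B} 24, 2613--2626.
\item Donoho, D. and J. Jin (2009). Feature selection by higher criticism thresholding achieves the optimal phase diagram. {\it Phil. Trans. R. Soc. A} 367, 4449--4470.
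\item Fan, Y., J. Jin, and Z. Yao (2013). Optimal classification in sparse Gaussian graphic model. {\it Ann. Statist.} 41, 2537--2571.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} 58, 13--30.
\item Indritz, J. (1961). An inequality for Hermite polynomials. {\it Proc. Amer. Math. Soc.} 12, 981--983.
\item Ingster, Y. I., C. Pouet, and A. B. Tsybakov (2009). Classification of sparse high-dimensional vectors. {\it Phil. Trans. R. Soc. A} 367, 4427--4448.
\item Janson, S. (1997). {\it Gaussian Hilbert Spaces}. Cambridge University Press.
\item Jin, J. (2009). Impossibility of successful classification when useful features are rare and weak. {\it Proc. Natl. Acad. Sci. USA} 106, 8859--8864.
\item Kunisky, D., A. S. Wein, and A. S. Bandeira (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
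\item Liu, X.-Y., J. Wu, and Z.-H. Zhou (2009). Exploratory undersampling for class-imbalance learning. {\it IEEE Trans. Syst. Man Cybern. B} 39, 539--550.
\item Lopes, M. E. (2019). Estimating the algorithmic variance of randomized ensembles via the bootstrap. {\it Ann. Statist.} 47, 1088--1112.
\item Meinshausen, N. and P. B\"uhlmann (2010). Stability selection. {\it J. R. Stat. Soc. B} 72, 417--473.
\item Meinshausen, N., L. Meier, and P. B\"uhlmann (2009). $p$-values for high-dimensional regression. {\it J. Amer. Statist. Assoc.} 104, 1671--1681.
\item Mojiri, A., A. Khalili, and A. Zeinal Hamadani (2021). New hard-thresholding rules based on data splitting in high-dimensional imbalanced classification. arXiv:2111.03306.
\item Moryoussef, G. and A. Kipnis (2026). Multiclass classification with rare useful features: fundamental limits and the optimality of diversity pursuit higher criticism thresholding. arXiv:2611.02255.
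\item Nelson, E. (1973). The free Markoff field. {\it J. Funct. Anal.} 12, 211--227.
\item Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. {\it Israel J. Math.} 8, 273--303.
\item Szeg\H o, G. (1975). {\it Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\item Takahashi, T. (2024). A replica analysis of under-bagging. {\it Transactions on Machine Learning Research}.
\item von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\it Ann. Math. Statist.} 36, 299--303.
\item Wallace, B. C., K. Small, C. E. Brodley, and T. A. Trikalinos (2011). Class imbalance, redux. In {\it IEEE International Conference on Data Mining}, 754--763.
\item Xia, E. and J. M. Klusowski (2026). Classification imbalance as transfer learning. arXiv:2601.10630.
\end{list}

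\end{document}
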